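\documentclass{article}
\usepackage{a4,amssymb,amsmath}

\def\eins{\mbox{1\hskip-0.24em l}}
\def\T{^{\sf T}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\KK}{{\cal K}}
\newcommand{\ZZ}{{\cal Z}}
\newcommand{\Sc}{{\cal S}}
\newcommand{\ii}{{\rm i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\qquad\mbox{$\square$}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Bi}{Bi}

\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{The Optimal Number of Real Shifted Solves\\
for the Linear Stage Systems of Gauss and Radau Methods\\
and Optimal Rates for Peer Boundary Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
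\maketitle

\begin{abstract}
Peer triplets for ODE-constrained optimal control begin and end with fully implicit steps. In large-scale problems, such steps are solved by triangular iterations which only require linear solves with real shifts of the Jacobian. This paper determines how many such solves are necessary, uniformly in the stiffness. We consider the linear stage system with one Jacobian and all algorithms which combine right-hand sides and results of solves linearly, including preconditioned Krylov methods. For the $s$-stage Gauss and Radau methods and dissipative Jacobians, the worst-case number of solves for relative accuracy $\eps$ is
$(1+o(1))\big(2s+c_A^{-1}s^{2/3}\ln(1/\eps)\big)$ as $s\to\infty$ and $\eps\to0$, where $c_A\doteq1.607$ is given by the first zero of the Airy function. For symmetric negative semi-definite Jacobians, and for those with numerical range in a fixed sector, the number is of exact order $s+\ln(1/\eps)$. In contrast, stationary sweeps with $s$ solves need order $s\ln(1/\eps)$ for large $s$, however their coefficients are chosen. The optimal counts are attained by an explicit recursion with a single real matrix. For every Peer boundary step whose scaled coefficient matrix is nonderogatory with eigenvalues in the right half-plane, we also find the best possible asymptotic convergence rate per solve.
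\end{abstract}

\section{Introduction}
In a series of papers, most recently \cite{LSa,LSb}, Lang and Schmitt have constructed implicit Peer triplets for optimal control problems
\begin{align*}
\mbox{minimize } {\cal C}\big(y(T)\big)\quad\mbox{subject to }\ y'(t)=f\big(y(t),u(t)\big),\ \ u(t)\in U_{ad},\ \ y(0)=y_0\in\R^m,
\end{align*}
where $m$ is large because the constraint is a semi-discretized PDE. The inner steps of a triplet are diagonally implicit. Its two boundary steps cannot be, since they must have high stage order. They couple all $s$ stages, as every step of a Gauss or Radau method does. To avoid systems of size $sm$, one would like to work only with matrices $\gamma I-hJ$ of size $m$, where $J$ is a Jacobian, $h$ the stepsize and $\gamma>0$ a real shift.
\par
For this purpose, triangular iterations are designed in \cite[Section~5.3]{LSb} by minimizing their contraction factor numerically, and further ones are given in \cite{LSc}. The approach has a long history for Runge-Kutta methods. It includes the scheme of Cooper and Butcher \cite{CB}, triangular splittings \cite{HS,BIM}, deferred correction sweeps \cite{Weiser}, and real preconditioners for Krylov methods \cite{MNS,Smears,SKPD}. Each iteration costs about $s$ solves. So even a contraction factor independent of $s$, the usual goal, leads to order $s\ln(1/\eps)$ solves for accuracy $\eps$. To our knowledge, it has not been known how far this is from the best possible. With complex shifts the system can be diagonalized \cite{Butcher}, but this requires about $s/2$ different complex matrices and is not our subject.
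\par
We answer the question for the linear stage system with one Jacobian and arbitrary right-hand sides. The admissible algorithms may form any linear combinations and may choose coefficients and positive shifts depending on the data. For Gauss and Radau methods we prove:
\begin{itemize}
\item[(i)] For dissipative Jacobians, the optimal worst-case number of solves is asymptotically equal to $2s+c_A^{-1}s^{2/3}\ln(1/\eps)$ as $s\to\infty$ and $\eps\to0$, with an explicit constant $c_A$.
\item[(ii)] For sectorial Jacobians, as in parabolic problems, it is of exact order $s+\ln(1/\eps)$. In the symmetric case, $O(s)$ solves plus $2.62$ solves per decimal digit suffice for every $s$.
\item[(iii)] For large $s$, no stationary sweep with $s$ real solves has a contraction factor below $0.04$ on the negative real axis.
\end{itemize}
Thus stage number and accuracy contribute additively to the optimal cost, and this cannot be achieved by tuning the coefficients of a sweep. The upper bounds in (i) and (ii) use one shift only. For general Peer boundary steps with nonderogatory coefficient matrix, we determine the optimal asymptotic rate per solve.
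\par
Several ingredients are known from other contexts. Approximation with one repeated real pole, including the rate $\sqrt2-1$, goes back to Andersson \cite{Andersson} and underlies rational Krylov methods for a matrix function applied to one vector \cite{EH,BR}. Smith and ADI iterations \cite{Penzl} need one solve per step for matrix equations with right-hand side of rank one, and low-rank corrections have been applied to Runge-Kutta stages in \cite{DM}. Several right-hand sides are merged into one recursion for exponential integrators in \cite{AH}. Our algorithm handles right-hand sides of full rank by a backward recursion in the spirit of Miller's algorithm \cite{Gautschi}. The lower bound $2s$ adapts Landau's density argument \cite{Landau}. Airy asymptotics for the poles of the Gauss methods are classical \cite{Olver}; we derive the form needed here for both families. We have not found the complexity statements (i)--(iii) in the literature.
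\par
The paper is organized as follows. Section~\ref{sec:model} defines the algorithms and states the main theorems. The recursion is constructed in Section~\ref{sec:rec}, and lower bounds are derived in Section~\ref{sec:low}. Gauss and Radau methods are analyzed in Section~\ref{sec:GR}. Two examples with small stage numbers follow in Section~\ref{sec:ex}, and conclusions in Section~\ref{sec:con}.
\par
We write $|\cdot|$ for the Euclidean or Frobenius norm, $e_i$ for unit vectors and $\eins$ for the vector of ones. Identity matrices and Kronecker products with them are omitted. Generic positive constants are denoted by $c,C$.

\section{Fully implicit steps and algorithms with real solves}\label{sec:model}
The starting step of a Peer triplet has the form
\[ A_0Y_0=(A_0\eins)\otimes y_0+hKF(Y_0,U_0)\]
with a full matrix $A_0\in\R^{s\times s}$ and a diagonal matrix $K\succ0$. The end step and the adjoint boundary steps have the same structure. A Runge-Kutta method with nonsingular matrix $\cal A$ and positive weights is included by putting the weights into $K$ and setting $A_0=K{\cal A}^{-1}$. For a linear problem, or in one simplified Newton step, scaling with $K^{1/2}$ leads to
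\begin{align}\label{sys}
 (D-Z)X=R,\qquad D=K^{-1/2}A_0K^{-1/2},\quad Z=hJ,\quad X,R\in H^s.
\end{align}
Here $H$ is a complex Hilbert space, $D$ acts on the stage index and $Z$ on the components. The norm $\|X\|^2=\sum_i\|X_i\|^2$ is the quadrature norm of the unscaled stages. As in \cite{LSb}, we always assume that the eigenvalues $\lambda_i=|\lambda_i|e^{\ii\phi_i}$ of $D$ satisfy
\[ \phi:=\max_i|\phi_i|<\frac\pi2.\]
\par
For $0\le\alpha\le\pi/2$ let $\Sigma_\alpha$ be the closed sector $|\arg(-z)|\le\alpha$. The class $\ZZ_\alpha$ consists of all closed, densely defined operators $Z$ with numerical range in $\Sigma_\alpha$ for which $1-Z$ is onto. It contains matrices of arbitrary size and stiffness as well as differential operators. The case $\alpha=\pi/2$ describes dissipative problems, and $\alpha=0$ self-adjoint negative semi-definite ones.
\par
An {\em algorithm with $n$ solves} generates spaces
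\begin{align}\label{spaces}
 \KK_0=\spn\{R_1,\ldots,R_s\},\quad
 \KK_j=\KK_{j-1}+\spn\{(\gamma_j-Z)^{-1}x_j\},\quad x_j\in\KK_{j-1},\ \gamma_j>0,
\end{align}
and returns some $\tilde X\in\KK_n^s$. All choices may depend on $Z$ and $R$ in any way. Since $Z(\gamma_j-Z)^{-1}x_j\in\KK_j$, products of $Z$ with the results of solves are free. The definition therefore covers $k$ sweeps of a triangular iteration with positive diagonal, with $n=ks$, and also Krylov methods preconditioned by such sweeps. The optimal error and the optimal number of solves are
\[ E_n(\alpha):=\sup_{Z\in\ZZ_\alpha,\,R\ne0}\ \inf\frac{\|X-\tilde X\|}{\|X\|},\qquad
 n_\alpha(\eps):=\min\{n:\,E_n(\alpha)\le\eps\},\]
where the infimum is taken over all algorithms with $n$ solves. Obviously $E_{n+1}\le E_n\le1$. If an initial guess is available, $R$ is its residual and $E_n$ is the factor by which its error can be reduced.
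\par
For $\lambda\notin\Sigma_\alpha$, the function
\[ \varphi_\lambda(z):=\frac{z^\beta-\lambda^\beta}{z^\beta+\bar\lambda^\beta},\qquad \beta:=\frac{\pi}{2(\pi-\alpha)},\]
maps $\C\setminus\Sigma_\alpha$ conformally onto the unit disc. For $\gamma>0$ and $t=\ln(\gamma/|\lambda_i|)$ we have
\begin{align}\label{phiabs}
 |\varphi_\gamma(\lambda_i)|^2=\frac{\cosh\beta t-\cos\beta\phi_i}{\cosh\beta t+\cos\beta\phi_i}\ge\tan^2\frac{\beta\phi_i}2.
\end{align}
\begin{theorem}\label{Tgen}
Let $D$ be nonderogatory, e.g., with simple eigenvalues, and let $0\le\alpha\le\pi/2$. Then
\[ \lim_{n\to\infty}E_n(\alpha)^{1/n}=\theta_\alpha:=\inf_{l\ge1}\ \inf_{\gamma_1,\ldots,\gamma_l>0}\ \max_i\prod_{j=1}^l|\varphi_{\gamma_j}(\lambda_i)|^{1/l}.\]
In particular, $\tan(\beta\phi/2)\le\theta_\alpha\le\max_i|\varphi_\gamma(\lambda_i)|<1$ for every $\gamma>0$.
\end{theorem}
The main result concerns the joint dependence on $s$ and $\eps$. Let $-a_1>-a_2>\ldots$ be the zeros of the Airy function $\Ai$, with $a_1\doteq2.338$, $a_2\doteq4.088$, and let
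\[ c_A:=2^{-4/3}\sqrt3\,a_1\doteq1.607.\]
\begin{theorem}\label{Tmain}
Let $D$ belong to the $s$-stage Gauss, Radau~IA or Radau~IIA method, $s\ge2$.
\\{} a) As $s\to\infty$ and $\eps\to0$, with any relation between the two,
\begin{align}\label{main}
 n_{\pi/2}(\eps)=\big(1+o(1)\big)\Big(2s+\frac{s^{2/3}}{c_A}\ln\frac1\eps\Big).
\end{align}
For all $s\ge2$ and $\eps\le1/2$, the ratio of $n_{\pi/2}(\eps)$ and $s+s^{2/3}\ln(1/\eps)$ lies between two absolute positive constants.
\\{} b) Let $\alpha<\pi/2$. For all $s\ge2$ and $\eps\le1/2$, the ratio of $n_\alpha(\eps)$ and $s+\ln(1/\eps)$ lies between two positive constants depending only on $\alpha$. For every $\theta>\tan(\beta\pi/4)$ there is $C=C(\alpha,\theta)$ such that
\begin{align}\label{sector}
 E_n(\alpha)\le C^s\theta^n\quad\mbox{for all }s,n,
\end{align}
and there is no such constant for $\theta<\tan(\beta\pi/4)$.
\\{} The upper bounds are attained by linear algorithms with real coefficients independent of $Z$ and $R$. They use the single shift $\gamma=2s+1$ (Gauss) resp.\ $\gamma=2s$ (Radau).
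\end{theorem}
For $\alpha=0$, the limiting rate in \eqref{sector} is $\tan(\pi/8)=\sqrt2-1$, which means fewer than $2.62$ solves per decimal digit. Statement (iii) of the introduction is Theorem~\ref{Tsweep} below.

\section{A recursion with one real shift}\label{sec:rec}
\subsection{The algorithm}
Let $D$ be nonderogatory and fix $\gamma>0$. We use the Cayley transform
\[ w(z)=\frac{z-\gamma}{z+\gamma},\quad M=w(D),\quad w_i=w(\lambda_i),\quad
 \delta_i=\ln\frac1{|w_i|},\quad\delta=\min_i\delta_i>0.\]
There is a vector $v\in\R^s$ such that the rows $v\T M^j$, $j\ge0$, span $\R^s$. It defines a norm by
\begin{align}\label{Gnorm}
 \|X\|_G^2:=\sum_{j\ge0}\|v\T M^jX\|^2=\|G^{1/2}X\|^2,\qquad G-M\T GM=vv\T.
\end{align}
In this norm, $\|M\|_G\le1$ and $\mu_n:=\|M^n\|_G\to0$.
\par
Instead of the stages, we compute the vectors $\xi_j:=v\T M^jX\in H$. Multiplication of \eqref{sys} by $1-M$ gives $(\gamma-Z)X+(\gamma+Z)MX=(1-M)R$. Hence the $\xi_j$ solve an infinite bidiagonal system,
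\begin{align}\label{rec}
 \xi_j=\xi_{j+1}+(\gamma-Z)^{-1}\big(r_j-2\gamma\xi_{j+1}\big),\qquad r_j:=v\T M^j(1-M)R.
\end{align}
We truncate it at $j=n$ and recover the stages by least squares, see Table~\ref{ALG}. There, $O_n\in\R^{n\times s}$ has the rows $v\T M^j$, $0\le j<n$. Apart from the $n$ solves, the algorithm needs $O(ns)$ vector operations and storage for $R$, $\tilde X$ and two further vectors.
\begin{table}[ht]
\centering
\begin{tabular}{p{0.4cm}p{11.2cm}}
\hline\noalign{\smallskip}
\multicolumn{2}{l}{Algorithm: Backward recursion with $n$ solves}\\
\noalign{\smallskip}\hline\noalign{\smallskip}
1. & Once per method, compute the rows $v\T M^j(1-M)$ and the columns $o_j$ of the pseudoinverse $O_n^+$, $j=0,\ldots,n-1$.\\[1mm]
2. & Set $\tilde X=0$ and choose a starting value $\tilde\xi_n$, by default $\tilde\xi_n=0$.\\[1mm]
3. & For $j=n-1,\ldots,0$, set $\tilde\xi_j=\tilde\xi_{j+1}+(\gamma-Z)^{-1}(r_j-2\gamma\tilde\xi_{j+1})$ and add $o_j\otimes\tilde\xi_j$ to $\tilde X$.\\
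\noalign{\smallskip}\hline
\end{tabular}
\caption{Solution of the stage system \eqref{sys} with one real matrix.}\label{ALG}
\end{table}

\subsection{Error estimate}
The length of the recursion is governed by the function
\begin{align}\label{tau}
 \tau(\omega):=\re\tr(D-\ii\omega)^{-1}=\sum_{i=1}^s\frac{\re\lambda_i}{|\lambda_i-\ii\omega|^2},\qquad
 \nu_\gamma:=\sup_{\omega\in\R}\frac{\gamma^2+\omega^2}{\gamma}\,\tau(\omega).
\end{align}
We also need the Blaschke product of the eigenvalues and its Poisson kernels,
\[ \Theta=\prod_{i=1}^s\Theta_i,\quad\Theta_i(w)=\frac{w-w_i}{1-\bar w_iw},\qquad
 \chi_i(\zeta)=\frac{1-|w_i|^2}{|\zeta-w_i|^2},\quad|\zeta|=1.\]
Inserting the Cayley transform shows that
\begin{align}\label{chisum}
 \sum_{i=1}^s\chi_i(\zeta)=\frac{\gamma^2+\omega^2}{\gamma}\,\tau(\omega)\le\nu_\gamma,\qquad\zeta=w(\ii\omega).
\end{align}
\begin{lemma}\label{LHar}
For $|\zeta|=1$, $0<\eta<1$ and $0<x\le\eta\delta_i$ it holds that
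\[ (1-\eta)\,x\chi_i(\zeta)\le\ln\frac1{|\Theta_i(e^{-x}\zeta)|}\le\frac{x\chi_i(\zeta)}{1-\eta}.\]
\end{lemma}
{\bf Proof.} The case $w_i=0$ is trivial. Otherwise let $t=\arg(\zeta/w_i)$ and $\chi(y)=\sinh y/(\cosh y-\cos t)$. Then $\chi_i(\zeta)=\chi(\delta_i)$ and
\[ \ln\frac1{|\Theta_i(e^{-x}\zeta)|}=\frac12\ln\frac{\cosh(\delta_i+x)-\cos t}{\cosh(\delta_i-x)-\cos t}=\frac12\int_{\delta_i-x}^{\delta_i+x}\chi(y)\,dy.\]
From $|1-\cosh y\cos t|\le\cosh y-\cos t$ we get $|(\ln\chi)'|\le1/\sinh y\le1/y$. Hence $\chi(y)/\chi(\delta_i)$ lies between $1-\eta$ and $1/(1-\eta)$ on the interval of integration.\qed
\begin{theorem}\label{Trec}
Let $Z\in\ZZ_{\pi/2}$ and $\mu_n<1$. The algorithm in Table~\ref{ALG} satisfies
\begin{align}\label{err}
 \|X-\tilde X\|_G\le\sqrt{\frac{n}{1-\mu_n^2}}\;\|\xi_n-\tilde\xi_n\|,\qquad\mbox{where }\ \|\xi_n\|\le\mu_n\|X\|_G.
\end{align}
Moreover, for all $n$,
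\begin{align}\label{mu1}
 \mu_n&\le r^n\max_{|w|=r}|\Theta(w)|^{-1},&&e^{-\delta}<r<1,\\\label{mu2}
 \mu_n&\le\exp\Big(-\eta\delta\Big(n-\frac{\nu_\gamma}{1-\eta}\Big)\Big),&&0<\eta<1,\ \delta<\infty.
\end{align}
\end{theorem}
{\bf Proof.} By \eqref{rec}, $\xi_j-\tilde\xi_j=W^{n-j}(\xi_n-\tilde\xi_n)$ with $W=1-2\gamma(\gamma-Z)^{-1}$, and $\|W\|\le1$ since $Z$ is dissipative. For every $Y\in H^s$ we have
\[ \|O_nY\|^2=\|Y\|_G^2-\|M^nY\|_G^2\ge(1-\mu_n^2)\|Y\|_G^2.\]
So $O_n$ has full column rank, and $O_n(X-\tilde X)$ is an orthogonal projection of $(\xi_j-\tilde\xi_j)_{j<n}$. Together with $\|\xi_n\|\le\|M^nX\|_G$, this gives \eqref{err}.
\par
For $x\in\C^s$ consider $g(w)=v\T(w-M)^{-1}x=\sum_jv\T M^jx\,w^{-j-1}$, and let $\|\cdot\|_r$ be the quadratic mean on $|w|=r$. The product $g\Theta$ is holomorphic in the closed unit disc, hence $\|g\Theta\|_r\le\|g\Theta\|_1=\|x\|_G$. By Parseval's identity, $r^{-n}\|M^nx\|_G\le\|g\|_r$, which proves \eqref{mu1}. For $r=e^{-\eta\delta}$, Lemma~\ref{LHar} and \eqref{chisum} yield \eqref{mu2}.\qed

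\subsection{Starting values for sectorial Jacobians}
By \eqref{err}, all stages are accurate once the single vector $\xi_n$ is accurate. One such vector can be computed at the cost of a scalar rational approximation.
\begin{lemma}\label{Lstart}
Let $F=p/q$, where $q(z)=\prod_{j=1}^l(\gamma_j-z)$, $\gamma_j>0$, and $p$ is a real polynomial of degree at most $l$ with $p(D)$ nonsingular. Put $F(D)^{-1}:=q(D)p(D)^{-1}$. If $\mu_n\le1/2$, there is a linear algorithm with $n+l$ solves such that
\begin{align}\label{errF}
 \|X-\tilde X\|_G\le C_0\sqrt n\,\sup_{z\in\Sigma_\alpha}|F(z)|\;\|F(D)^{-1}\|_G\,\|X\|_G\quad\mbox{for all }Z\in\ZZ_\alpha,
\end{align}
with an absolute constant $C_0$.
\end{lemma}
{\bf Proof.} The matrix polynomial $q(z)p(D)-p(z)q(D)$ is divisible by $D-z$. Therefore the row vector $v\T M^n\big(1-F(z)F(D)^{-1}\big)(D-z)^{-1}$ has denominator $q$ and a numerator of degree less than $l$. It can be written as
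\[ \sum_{j=1}^l\frac{u_j\T}{(\gamma_1-z)\cdots(\gamma_j-z)},\qquad u_j\in\R^s.\]
We apply it to $R$, with $z$ replaced by $Z$. In nested form this takes $l$ solves. The result $\tilde\xi_n$ satisfies $\xi_n-\tilde\xi_n=F(Z)\,v\T M^nF(D)^{-1}X$. By the theorem of Crouzeix and Delyon \cite{CD}, $\|F(Z)\|\le C\sup_{\Sigma_\alpha}|F|$ with an absolute constant for all $Z\in\ZZ_\alpha$. Now use \eqref{err}.\qed
\par\medskip
Suitable functions $F$ come from Faber polynomials, as in \cite{BR}. The map $1/w(z)$ sends $\Sigma_\alpha$ to a compact convex set, namely a lens, a disc or a segment. Let $F_{\gamma,l}(z)$ be the $l$-th Faber polynomial of this set, evaluated at $1/w(z)$. It is a real rational function whose only pole is $\gamma$, of order $l$. On the closed exterior of a convex set, the $l$-th Faber polynomial differs from the $l$-th power of the exterior conformal map by at most one \cite{KP}. Thus
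\begin{align}\label{Faber}
 |F_{\gamma,l}|\le2\ \mbox{ on }\Sigma_\alpha,\qquad|F_{\gamma,l}|\ge|\varphi_\gamma|^{-l}-1\ \mbox{ outside }\Sigma_\alpha.
\end{align}

\section{Lower bounds}\label{sec:low}
\subsection{Bounds for all algorithms}
\begin{lemma}\label{Llow}
For all $n$ and $0\le\alpha\le\pi/2$ it holds that
\begin{align}\label{low}
 E_n(\alpha)^2\ge1-\frac ns,\qquad E_n(\alpha)\ge\frac14\tan^n\frac{\beta\phi}2,\qquad E_n(\alpha)\ge\frac{\theta_\alpha^n}{4\sqrt s}.
\end{align}
\end{lemma}
{\bf Proof.} a) Let $H=\C^s\oplus\C^s$, $Z=0\oplus(-t^2)$ and $X_i=(e_i,e_i/t)$. As $t\to\infty$, we have $R_i/t\to(0,e_i)$ and $X_i\to(e_i,0)$. So the $X_i$ become orthonormal and orthogonal to $\KK_0$. Since $\KK_n$ has at most $n$ further dimensions, the squared norms of their projections onto $\KK_n$ sum to at most $n+o(1)$. This gives the first bound.
\\{} b) Let $Dx=\lambda x$, $x\ne0$, and let $H$ be the $L^2$-space of the harmonic measure of $\C\setminus\Sigma_\alpha$ at the point $\lambda$. Let $Z$ be multiplication by $z$ and let $R_i$ be the constant function $x_i$. Then $X_i=x_i/(\lambda-z)$. Every $r\in\KK_n$ is a rational function, bounded at infinity, whose denominator divides $\prod_j(\gamma_j-z)$. We may assume $\lambda\ne\gamma_j$ for all $j$, as otherwise the following bound is trivial. The function
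\[ f=\Big(\frac1{\lambda-z}-r\Big)\,\varphi_\lambda\prod_{j=1}^n\varphi_{\gamma_j}\]
is bounded and holomorphic outside $\Sigma_\alpha$. Therefore
\[ \Big\|\frac1{\lambda-z}-r\Big\|\ge|f(\lambda)|=|\varphi_\lambda'(\lambda)|\prod_{j=1}^n|\varphi_{\gamma_j}(\lambda)|.\]
Koebe's quarter theorem gives $4|\varphi_\lambda'(\lambda)|\ge1/\dist(\lambda,\Sigma_\alpha)\ge\|1/(\lambda-z)\|$. Hence the relative error is at least $\frac14\prod_j|\varphi_{\gamma_j}(\lambda)|$, and \eqref{phiabs} yields the second bound. For the third, take the direct sum of these $s$ problems, each scaled to $\|X\|=1$. The same shifts then occur in all summands.\qed
\par\medskip\noindent
{\bf Proof of Theorem~\ref{Tgen}.} In view of \eqref{low}, only the upper bound is needed. Given $\theta>\theta_\alpha$, choose $\gamma_1,\ldots,\gamma_l$ with $\prod_j|\varphi_{\gamma_j}|\le\theta^l$ on small closed discs around the eigenvalues. By \eqref{Faber}, $F=\prod_jF_{\gamma_j,N}$ satisfies $|F|\le2^l$ on $\Sigma_\alpha$, and $|1/F|\le2^l\theta^{lN}$ on the discs for large $N$. Cauchy's formula gives $\|F(D)^{-1}\|_G\le C\theta^{lN}$. Lemma~\ref{Lstart} with a fixed $n$ now shows $E_{n+lN}(\alpha)\le C\theta^{lN}$, with $C$ independent of $N$.\qed
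\par\medskip
The next estimate is the source of the term $2s$ in \eqref{main}. It compares two densities in the frequency $\omega$. The stages require the density $2\tau(\omega)$, and one real solve supplies at most $1/|\omega|$.
\begin{lemma}\label{Ldens}
If $D+D\T\succeq0$, then
\begin{align}\label{dens}
 E_n(\pi/2)^2\ge\frac1{\pi s}\int_0^\infty\Big(\sqrt{2\tau(\omega)}-\sqrt{n/\omega}\Big)_+^2\,d\omega.
\end{align}
\end{lemma}
{\bf Proof.} Write $D+D\T=BB\T$ with $B\in\R^{s\times r}$ of rank $r$. Let $H$ be the space of row vector functions $\R\to\C^r$ which are square integrable for $d\omega/(2\pi)$, and let $Z$ be multiplication by $\ii\omega$.
\par
We use the following fact twice. If $\Gamma$ has its eigenvalues in the right half-plane, the Gram matrix $\cal G$ of the rows of $Y(\omega)=(\Gamma-\ii\omega)^{-1}L$ is the unique solution of $\Gamma{\cal G}+{\cal G}\Gamma^*=LL^*$. So the rows are orthonormal exactly if $LL^*=(\Gamma-\ii\omega)+(\Gamma-\ii\omega)^*$. In this case
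\begin{align}\label{trace}
 |Y(\omega)|^2=2\re\tr(\Gamma-\ii\omega)^{-1}.
\end{align}
\par
Choose $R=B\Lambda/(\Lambda-\ii\omega)$ with $\Lambda>0$. As $\Lambda\to\infty$, the solution converges in $H^s$ to $X^\infty=(D-\ii\omega)^{-1}B$. This limit has orthonormal rows and $|X^\infty(\omega)|^2=2\tau(\omega)$.
\par
A basis of $\KK_n$ is given by the $r$ rows of $(\Lambda-\ii\omega)^{-1}I_r$, followed by those results of solves which enlarge the space. By \eqref{spaces}, it has the form $Y=(\Gamma-\ii\omega)^{-1}L$ with $\Gamma$ lower triangular. The diagonal of $\Gamma$ consists of $r$ entries $\Lambda$ and some of the $\gamma_j$. Gram-Schmidt orthonormalization preserves this form and the diagonal. Thus \eqref{trace} gives
\[ |Y(\omega)|^2\le\frac{2r}\Lambda+\sum_{j=1}^n\frac{2\gamma_j}{\gamma_j^2+\omega^2}\le\frac{2r}\Lambda+\frac n{|\omega|}.\]
The projection of $X^\infty$ onto $\KK_n^s$ is $UY$, where the constant matrix $U$ contains the inner products of two orthonormal systems. Hence $|UY(\omega)|\le|Y(\omega)|$, and
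\[ |X^\infty(\omega)-UY(\omega)|\ge\Big(\sqrt{2\tau(\omega)}-\sqrt{n/|\omega|+2r/\Lambda}\Big)_+\]
for every algorithm. Integrate the square, let $\Lambda\to\infty$, and divide by $\|X^\infty\|^2=s$.\qed

\subsection{Stationary sweeps}
Consider the iteration $X^{(k+1)}=X^{(k)}+(\tilde D-Z)^{-1}L\big(R-(D-Z)X^{(k)}\big)$. Here $\tilde D$ is any real $s\times s$ matrix with positive eigenvalues and $L$ is any real $s\times s$ matrix. The iterations of \cite{LSb} have triangular $\tilde D$ and $L=I$. Their design objective is the contraction factor
\[ \rho_\R=\sup_{z<0}\varrho\big(\Sc(z)\big),\qquad\Sc(z)=1-(\tilde D-z)^{-1}L(D-z).\]
\begin{theorem}\label{Tsweep}
Let $\Delta(x)=\det(D+x)^{1/s}$. Every such iteration with $\rho_\R<1$ satisfies
\[ \frac{1+\rho_\R}{1-\rho_\R}\ge\sup_{x>0}\frac{\Delta(0)+x}{\Delta(x)}.\]
For Gauss and Radau methods with sufficiently large $s$, this implies $\rho_\R>0.04$.
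\end{theorem}
{\bf Proof.} Since $\rho_\R<1$, the matrix $L$ is nonsingular. With $g(x)=|\det(\tilde D+x)/\det L|^{1/s}$ we have
\[ \Delta(x)/g(x)=|\det(1-\Sc(-x))|^{1/s}\in[1-\rho_\R,1+\rho_\R].\]
As a geometric mean of positive affine functions, $g$ is concave. Therefore
\[ \frac{\Delta(x)}{1-\rho_\R}\ge g(x)\ge g(0)+xg'(\infty)\ge\frac{\Delta(0)+x}{1+\rho_\R}.\]
For Gauss ($k=s$) and Radau methods ($k=s-1$), formula \eqref{Pade} below gives $\Delta(x)^s=\frac1{k!}\int_0^\infty e^{-t}t^k(t+x)^s\,dt$. By Laplace's method, $\Delta(sx)/s\to\max_{t>0}e^{1-t}t(t+x)$. The limit is $4/e$ for $x=0$ and $9/(2\sqrt e)$ for $x=3/2$. The resulting quotient exceeds $1.088>1.04/0.96$.\qed
\par\medskip
The worst-case error after $k$ sweeps is at least $\rho_\R^k$. So for large $s$, these iterations need at least $s\ln(1/\eps)/\ln25$ solves, even for symmetric Jacobians.

\section{Gauss and Radau methods}\label{sec:GR}
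Let $\iota=0$ for the Gauss methods and $\iota=1$ for the Radau methods, and put
\[ k=s-\iota,\qquad p=s+k,\qquad\gamma=p+1.\]
We use the following facts from \cite[Chapter~IV]{HW}. The stability function is the $A$-acceptable Pad\'e approximation $P/Q$ of $e^z$ with degrees $k$ and $s$ and order $p$. The eigenvalues $\lambda_i$ are the zeros of
\begin{align}\label{Pade}
 Q(z)=\sum_{j=0}^sq_j(-z)^j,\qquad q_j=\frac{(p-j)!}{p!}\binom sj,
\end{align}
and $P$ has the leading coefficient $s!/p!$. With $b=K^{1/2}\eins$, the $W$-transformation shows algebraic stability in the form
\begin{align}\label{algst}
 D^{-1}+D^{\sf-T}=bb\T+\tilde b\tilde b\T,
\end{align}
for some $\tilde b\in\R^s$, where $\tilde b=0$ for the Gauss methods. In particular, $D+D\T\succeq0$.
\par
The polynomial $Q$ solves $zQ''+(z-p)Q'-sQ=0$, so its zeros are simple. For $s\ge2$ they are not all real, since $\sum\lambda_i\sum\lambda_i^{-1}=s^2(k+1)/p<s^2$. All limits in this section refer to $s\to\infty$.

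\subsection{The eigenvalues}
\begin{lemma}\label{LPhi}
Let $x=\gamma^2/\omega^2$ and $m_j=4^{-j}\binom{2j}j$. Then $|Q(\ii\omega)|^2=q_s^2\omega^{2s}\Phi(x)$, where
\begin{align}\label{Phi}
 \Phi(x)=1+\sum_{j=1}^sd_jx^j,\qquad d_j=2^{-\iota}m_j\prod_{l=1}^j\Big(1-\frac{(2l-1-\iota)^2}{\gamma^2}\Big).
\end{align}
Moreover, $\tau(\omega)\le\gamma^2/(\gamma^2+\omega^2)$, so that $\nu_\gamma\le\gamma$. If $\limsup|\omega_s|/\gamma\le1$, then $\liminf\tau(\omega_s)\ge1/2$.
\end{lemma}
{\bf Proof.} a) The function $y(\omega)=Q(\ii\omega)$ solves $\omega y''+(\ii\omega-p)y'-\ii sy=0$. Let $f_r,g_r,h_r$ be the coefficients of $\omega^{2r}$ in the even polynomials $|y|^2$, $\tau|y|^2=-\im(y'\bar y)$ and $|y'|^2$. Multiply the equation by $\bar y$ and take imaginary and real parts, then multiply it by $\bar y'$ and take the real part. This gives
\[ (p-2r)g_r=(s-r)f_r,\qquad(r+1)(p-2r-1)f_{r+1}=g_r-h_r,\qquad(p-r)h_r=sg_r.\]
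Hence
\[ \frac{f_{r+1}}{f_r}=\frac{(s-r)(k-r)}{(r+1)(p-r)(p-2r)(p-2r-1)},\qquad0\le r<k,\]
and $f_s=q_s^2$. For the Radau methods, the order $2s-1$ implies
\begin{align}\label{QP}
 |Q(\ii\omega)|^2-|P(\ii\omega)|^2=q_s^2\omega^{2s},
\end{align}
so that $f_{s-1}=s^2q_s^2$. Setting $r=s-j$ yields \eqref{Phi}. Since $g_s=0$, we also obtain
\begin{align}\label{tauPhi}
 \big(2\tau(\omega)-1\big)\Phi(x)=-1+\iota\sum_{j=1}^s\frac{d_jx^j}{2j-1}.
\end{align}
b) The upper bound for $\tau$ is equivalent to $2\tau-1\le(x-1)/(x+1)$. For $x<1$ let $t=\sqrt{1-x}$. We have $d_j\le2^{-\iota}m_j$ and
\[ \sum_{j\ge1}m_jx^j=\frac1t-1,\qquad\sum_{j\ge1}\frac{m_jx^j}{2j-1}=1-t.\]
For both values of $\iota$, \eqref{tauPhi} then gives $2\tau-1\le-t\le(x-1)/(x+1)$. For $x\ge1$, only $\iota=1$ needs proof. Since $\sum_j2d_j/(2j-1)\le1$, the right-hand side of \eqref{tauPhi} is at most $\sum_jd_j(x^j-2)/(2j-1)$. The claim follows from
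\[ (x+1)(x^j-2)=(x-1)(1+2x+\ldots+2x^{j-1}+x^j)-(x+1)\le(2j-1)(x-1)x^j.\]
c) For fixed $j$ we have $d_j\to2^{-\iota}m_j$, and $\sum m_j=\infty$. So $\Phi(x_s)\to\infty$ whenever $\liminf x_s\ge1$. By \eqref{tauPhi}, $2\tau-1\ge-1/\Phi$.\qed
\par\medskip
The zeros of $\Phi$ are $x_i=-\gamma^2/\lambda_i^2$. Its coefficients are positive and decreasing, so $|x_i|\ge1$ by the Enestr\"om-Kakeya theorem. The parabola theorem of Saff and Varga \cite{SV} states that $|\lambda_i|+\re\lambda_i\ge2(k+1)$, and $2(k+1)\ge\gamma$. Together,
\begin{align}\label{ring}
 \frac{\gamma}{1+\cos\phi_i}\le|\lambda_i|\le\gamma,\qquad
 2\delta_i\ge1-|w_i|^2=\frac{4\gamma|\lambda_i|\cos\phi_i}{|\lambda_i+\gamma|^2}\ge\frac{\cos\phi_i}2.
\end{align}
\begin{lemma}\label{LAiry}
For every fixed $j\ge1$ there is exactly one conjugate pair of eigenvalues with
\[ \delta_i\sim\cos\phi_i\sim\frac{a_j}{a_1}\,c_As^{-2/3},\qquad w_i\to\pm\ii.\]
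For fixed $C$ and large $s$, a bounded number of these pairs contains all eigenvalues with $\min\{\delta_i,\cos\phi_i\}\le Cs^{-2/3}$. In particular, $\delta\sim\ln\cot(\phi/2)\sim c_As^{-2/3}$.
\end{lemma}
{\bf Proof.} Let $\ell=(\gamma/4)^{2/3}$. The product in \eqref{Phi} is at most $\exp\big(-(j-1)^3/(12\ell^3)\big)$ and tends to $e^{-y^3/12}$ for $j/\ell\to y$. Since $m_j\sim(\pi j)^{-1/2}$, dominated convergence gives, locally uniformly in $t\in\C$,
\[ 2^\iota\ell^{-1/2}\Phi(e^{t/\ell})\to\frac1{\sqrt\pi}\int_0^\infty y^{-1/2}e^{ty-y^3/12}\,dy=\pi\big(\Ai^2(t)+\Bi^2(t)\big),\]
see \cite[Section~9.11]{DLMF}. The limit equals $4\pi\Ai(te^{2\pi\ii/3})\Ai(te^{-2\pi\ii/3})$. Its zeros are $a_je^{\pm\pi\ii/3}$, and they are simple.
\par
Write $x_i=e^{t_i/\ell}$ with $|\im t_i|=\ell(\pi-2|\phi_i|)$. By \eqref{ring}, $0\le\re t_i\le2\ell\cos\phi_i$ and $\cos\phi_i\le4\delta_i$. So $t_i$ is bounded if $\min\{\delta_i,\cos\phi_i\}=O(s^{-2/3})$. By Hurwitz's theorem, the bounded $t_i$ correspond one-to-one to the zeros of the limit. For these eigenvalues, $\cos\phi_i\sim\sqrt3\,a_j/(4\ell)$ and $\lambda_i/\gamma\to\pm\ii$. The identity in \eqref{ring} then gives $\delta_i\sim\cos\phi_i$.\qed
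\par\medskip
We number the eigenvalues such that $\delta_1=\delta$. Note that $\gamma\delta\sim2c_As^{1/3}$ and $3/2<a_2/a_1$.
\begin{lemma}\label{LTheta}
For fixed $\sigma\in(0,3/2]$, $\sigma\ne1$, it holds that
\[ \max_{|w|=e^{-\sigma\delta}}|\Theta(w)|^{-1}\le e^{(\sigma+o(1))\gamma\delta},\qquad|\Theta'(w_1)|^{-1}\ge e^{(1-o(1))\gamma\delta}.\]
\end{lemma}
{\bf Proof.} Fix $\eta\in(0,1)$. Call an index $i$ near if $\eta\delta_i<2\delta$, and far otherwise. By Lemma~\ref{LAiry}, the number of near indices is bounded, and for them $\delta_i/\delta$ stays away from $\sigma$. On the given circle they satisfy
\[ |\Theta_i(w)|\ge\frac{\big||w|-|w_i|\big|}{1-|w||w_i|}\ge c.\]
By Lemma~\ref{LHar} and $\nu_\gamma\le\gamma$, the far indices contribute at most $\sigma\gamma\delta/(1-\eta)$ to $\ln|1/\Theta|$. As $\eta$ is arbitrary, the first estimate follows.
\par
Let $\zeta=w_1/|w_1|=w(\ii\omega)$. Then $|\omega|/\gamma\to1$, so \eqref{chisum} and Lemma~\ref{LPhi} give $\sum_i\chi_i(\zeta)\ge(1-o(1))\gamma$. The near indices contribute only $O(1/\delta)=o(\gamma)$ to this sum. Now apply the lower bound of Lemma~\ref{LHar} to the far factors in
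\[ |\Theta'(w_1)|^{-1}=(1-|w_1|^2)\prod_{i\ne1}|\Theta_i(w_1)|^{-1}.\]
The near factors are at least one, and $\ln(1-|w_1|^2)=o(\gamma\delta)$. This gives the second estimate.\qed

\subsection{The norm}
We choose $v\T=\sqrt{2\gamma}\,b\T D(D+\gamma)^{-1}$ in \eqref{Gnorm}.
\begin{lemma}\label{Lnorm}
For the Gauss methods $G=I$. For the Radau methods $\|x\|_G\le|x|\le7s\|x\|_G$.
\end{lemma}
{\bf Proof.} Define $\tilde v$ like $v$, with $\tilde b$ in place of $b$. By \eqref{algst}, $1-M\T M=vv\T+\tilde v\tilde v\T$. Hence
\begin{align}\label{split}
 |x|^2=\|x\|_G^2+\sum_{j\ge0}|\tilde v\T M^jx|^2,
\end{align}
which settles the Gauss case.
\par
For the Radau methods, let $u(z)=(1-zD^{-1})^{-1}b$, so that $P/Q=1+zb\T u$. For imaginary $z$, multiply $u=b+zD^{-1}u$ by $\bar zu^*$ and take real parts. With \eqref{algst} this gives $|P/Q|^2+|z\tilde b\T u|^2=1$. By \eqref{QP}, the real polynomial $zQ\tilde b\T u$ therefore equals $\pm q_sz^s$. At $z=\lambda_i$, the polynomial vector $Qu$ is an eigenvector of $D$, and $zb\T Qu=P(\lambda_i)\ne0$. Since the eigenvalues are simple,
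\[ \tilde b\T=b\T\psi(D),\qquad\psi(z)=\pm q_sz^s/P(z).\]
So \eqref{split} reads $|x|^2=\|x\|_G^2+\|\psi(D)x\|_G^2$. The kernel of $G$ is invariant under $D$, hence it is trivial.
\par
The polynomial $P$ is a multiple of the derivative of the numerator for the $s$-stage Gauss method. By the Gauss-Lucas theorem, its zeros lie in the open left half-plane. By \eqref{QP} and \eqref{Phi}, $|P(\ii\omega)|\ge sq_s|\omega|^{s-1}$. Thus $|s\psi(z)/z|\le1$ for $\re z\ge0$. Since $\|M\|_G\le1$, von Neumann's inequality gives $\|\psi(D)\|_G\le\|D\|_G/s$. In the inner product $G$, the symmetric part of $D$ is positive semi-definite with trace $\tr D\le s\gamma$. The Schur form then shows $\|D\|_G\le\gamma+2s\gamma$. With $\gamma=2s$ we obtain $|x|\le(4s+3)\|x\|_G$.\qed

\subsection{The lower bound in the transition range}
The bounds \eqref{low} and \eqref{dens} each capture one term of \eqref{main}. The next lemma shows that the two terms add up.
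\begin{lemma}\label{Ltrans}
For fixed $\kappa\ge2$ and $n=\lfloor\kappa s\rfloor$ it holds that
\[ E_n(\pi/2)\ge\exp\Big(-\big(c_A(\kappa-2)+o(1)\big)s^{1/3}\Big).\]
\end{lemma}
{\bf Proof.} a) Multiplying $X$ and $R$ by $G^{1/2}$ does not change the spaces \eqref{spaces}. By Lemma~\ref{Lnorm}, we may therefore replace $D$ by $\hat D=G^{1/2}DG^{-1/2}$ at the cost of a factor $7s$. From \eqref{Gnorm} we get $\hat D+\hat D\T=\hat b\hat b\T$ with some vector $\hat b$, and $|\hat b|^2=2\tr D\le2s\gamma$.
\par
Let $H$ be the $L^2$-space of the unit circle with normalized measure. Let $Z$ be multiplication by $z=\gamma(1+w)/(1-w)$, and let $R$ be the constant function $\hat b$. Then $X=(\hat D-z)^{-1}\hat b$, and $\|X\|^2\le2\sup\tau\le2$ by \eqref{trace}. Furthermore,
\[ 1-\hat b\T X=\frac{\det(-\hat D\T-z)}{\det(\hat D-z)}\]
is a unimodular multiple of $1/\Theta(w)$. Let $B$ be the Blaschke product with the $n$ real zeros $\omega_j=w(\gamma_j)$. For every $r\in\KK_n$, the product $rB$ is holomorphic in the closed disc. So every polynomial $g$ with $|g|\le1$ on the circle satisfies
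\begin{align}\label{dual}
 |{\cal I}|\le|\hat b|\,\|X-\tilde X\|,\qquad{\cal I}:=\frac1{2\pi\ii}\oint_{|w|=1}\frac{B(w)g(w)}{\Theta(w)}\,dw.
\end{align}
b) Fix $\eta>0$ and choose
\[ g(w)=w^{n-\lfloor\tilde n\rfloor}\Big(\frac{1+\bar\zeta w}2\Big)^N,\qquad
 \zeta=\frac{w_1}{|w_1|},\quad N=\lceil\eta s\rceil,\quad\tilde n=\sum_{j=1}^n\frac{1-\omega_j^2}{1+\omega_j^2}\le n.\]
Consider points $w=\zeta e^{-x+\ii t}$ with $x\in\{\delta,3\delta/2\}$ and $|t|\le\pi$. For them,
\[ \Big|\frac{1+\bar\zeta w}2\Big|\le e^{-(1+o(1))x/2-ct^2},\]
with equality at $t=0$. If $|t|\le s^{-1/4}$, then $w\to\pm\ii$, and $|1-\omega_jw|^2\sim1+\omega_j^2$ uniformly for real $\omega_j$. The squared modulus of the $j$-th factor of $B$ is $1-(1-\omega_j^2)(1-|w|^2)/|1-\omega_jw|^2$. Hence, uniformly in the choice of the shifts,
\[ \big|B(w)\,w^{n-\lfloor\tilde n\rfloor}\big|=e^{-(1+o(1))nx},\qquad|t|\le s^{-1/4}.\]
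c) Move the contour in \eqref{dual} to $|w|=e^{-3\delta/2}$. By Lemma~\ref{LAiry}, only the poles $w_1$ and $\bar w_1$ are crossed. Put
\[ S:=(n-\gamma+N/2)\,\delta\sim c_A(\kappa-2+\eta/2)s^{1/3}.\]
Part b) and Lemma~\ref{LTheta} give the following estimates.
\begin{itemize}
\item The residue at $w_1$ has modulus at least $e^{-(1+o(1))S}$.
\item The residue at $\bar w_1$ is smaller by the factor $|g(\bar w_1)/g(w_1)|\to0$.
\item The arc $|t|\le s^{-1/4}$ contributes at most $e^{-(3/2-o(1))S}$.
\item The rest of the circle contributes at most $\exp(Cs^{1/3}-c\eta s^{1/2})$.
\end{itemize}
So the first residue dominates and $|{\cal I}|\ge e^{-(1+o(1))S}$. Factors polynomial in $s$ are negligible, and $\eta$ was arbitrary.\qed

\subsection{Proof of Theorem~\ref{Tmain}}
a) Let $n^*=2s+c_A^{-1}s^{2/3}\ln(1/\eps)$ and fix $\eta\in(0,1)$. Theorem~\ref{Trec} with $\tilde\xi_n=0$ and Lemma~\ref{Lnorm} give
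\begin{align}\label{up}
 E_n(\pi/2)\le7s\sqrt n\,\mu_n\big/\sqrt{1-\mu_n^2}\qquad\mbox{if }\mu_n<1.
\end{align}
Let $n=\lceil(1+\eta)n^*\rceil$ and choose $\sigma<1$ with $\sigma(1+\eta)>1$. By \eqref{mu1} and Lemmas~\ref{LAiry} and \ref{LTheta}, for large $s$,
\[ \ln\frac1{\mu_n}\ge\sigma\delta\big(n-(1+o(1))\gamma\big)\ge(1+c)\ln\frac1\eps+cs^{1/3},\qquad c=c(\eta)>0.\]
Since $\ln(s\sqrt n)=o\big(\ln(1/\eps)+s^{1/3}\big)$, \eqref{up} shows $E_n(\pi/2)\le\eps$.
\par
Conversely, suppose that $E_n(\pi/2)\le\eps$ with $n\le(1-\eta)n^*$ along a sequence $s\to\infty$, $\eps\to0$. We may assume that $s^{-1/3}\ln(1/\eps)\to L\in[0,\infty]$.
\begin{itemize}
\item If $L=0$, then eventually $n\le\kappa s$ for some $\kappa<2$. Substitute $\omega=sx$ in \eqref{dens}. Lemma~\ref{LPhi} and Fatou's lemma give
\[ \liminf E_n(\pi/2)^2\ge\frac1\pi\int_\kappa^2\Big(1-\sqrt{\kappa/x}\Big)^2dx>0,\]
which contradicts $\eps\to0$.
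\item If $0<L<\infty$, then eventually $n\le\kappa s$ for some $\kappa$ with $2\le\kappa<2+L/c_A$. Lemma~\ref{Ltrans} gives $E_n(\pi/2)>\eps$.
\item If $L=\infty$, the second bound in \eqref{low} and Lemma~\ref{LAiry} eventually give $E_n(\pi/2)\ge\frac14\eps^{1-\eta/2}>\eps$.
\end{itemize}
This proves \eqref{main}.
\par
By Lemma~\ref{LAiry} and $\phi>0$, we have $\delta\ge cs^{-2/3}$ and $\ln\cot(\phi/2)\le Cs^{-2/3}$ for all $s\ge2$. The uniform lower bound now follows from the first two estimates in \eqref{low}. For $n\ge4\gamma$, \eqref{mu2} with $\eta=1/2$ gives $\mu_n\le e^{-\delta n/4}$, and \eqref{up} yields the uniform upper bound.
\par\medskip\noindent
b) Let $\theta_*=\tan(\beta\pi/4)$. We first show that $|\varphi_\gamma(\lambda_i)|\le\theta_*$ for all $i$. By \eqref{ring},
\[ 0\le\ln(\gamma/|\lambda_i|)\le\cos\phi_i\le y:=\pi/2-|\phi_i|.\]
In view of \eqref{phiabs}, it suffices that
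\[ \cos\big(\beta(\pi/2-y)\big)-\cos(\beta\pi/2)\cosh(\beta y)\ge0,\qquad0\le y\le\pi/2.\]
The left-hand side is concave in $y$ and vanishes at $y=0$. It is nonnegative at $y=\pi/2$ because $\cos x\cosh x\le1$ on $[0,\pi/2]$. This proves the claim.
\par
Let $\theta_*<\theta<1$. After division by $\gamma$, the curve $|\varphi_\gamma(z)|=\theta$ and the set $|\varphi_\gamma|\le\theta_*$ are disjoint compact sets independent of $s$. We write
\[ (D-z)^{-1}=\gamma^{-1}(1-M)V^{-1},\qquad V=(1-z/\gamma)+(1+z/\gamma)M.\]
On the curve, $\|V\|_G\le C$, and the eigenvalues $2(\lambda_i-z)/(\lambda_i+\gamma)$ of $V$ have modulus at least $c$. Hence $\|V^{-1}\|_G\le\|V\|_G^{s-1}/|\det V|\le C^s$. If $\theta^l\le1/2$, then \eqref{Faber} shows that $1/F_{\gamma,l}$ is holomorphic inside the curve and bounded by $2\theta^l$. Cauchy's formula gives $\|F_{\gamma,l}(D)^{-1}\|_G\le C^s\theta^l$.
\par
By part a), $\mu_{n_0}\le1/2$ for some $n_0\le Cs$. Lemmas~\ref{Lstart} and \ref{Lnorm} now yield $E_{n_0+l}(\alpha)\le C^s\theta^l$. Since $E_n\le1$, this proves \eqref{sector} for all $n$ after enlarging $C$. It also gives the upper bound for $n_\alpha(\eps)$. The lower bound and the sharpness of $\theta_*$ follow from \eqref{low}, because $\phi\ge c$ for $s\ge2$ and $\phi\to\pi/2$.\qed

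\section{Two examples with small stage numbers}\label{sec:ex}
\subsection{The boundary steps of \texttt{AP4o33vgi}}
For the four-stage triplet \texttt{AP4o33vgi}, the coefficients in \cite[Appendix~A1]{LSb} give the eigenvalues
\[ 4.316,\qquad16.418,\qquad5.894\pm5.052\,\ii\]
of $K^{-1}A_0$, approximately. By flip symmetry, the end step has the same eigenvalues. For $\gamma=8$, the two explicit bounds in Theorem~\ref{Tgen} agree to the accuracy shown in Table~\ref{Tex}. The fourth column refers to four solves, the cost of one triangular sweep. These are asymptotic rates calculated from the eigenvalues and not results of experiments. For symmetric Jacobians, the optimal rate gains about $2.5$ times as many digits per solve as the iteration of \cite{LSb}.
\begin{table}[ht]
\centerline{\begin{tabular}{|c|c|c|c|}\hline
$\alpha$&factor per sweep in \cite{LSb}&$\theta_\alpha$&$\theta_\alpha^4$\\\hline
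$0^o$&0.064&0.179&0.0010\\
$61.59^o$&0.155&0.276&0.0058\\
$90^o$&not reported&0.370&0.019\\\hline
\end{tabular}}
\caption{Asymptotic contraction factors for the boundary steps of \texttt{AP4o33vgi}.}\label{Tex}
\end{table}
\begin{remark}
The algorithms of Section~\ref{sec:rec} are linear maps $\tilde X={\cal M}R$. Performing the transposed operations in reverse order applies ${\cal M}\T$ with the same number of solves, now with $Z\T$. Hence the exact discrete adjoint of the approximate linear step is available at the same cost. If the relative error of $\cal M$ is at most $\eps$, then $\|{\cal M}-(D-Z)^{-1}\|\le\eps\|(D-Z)^{-1}\|$, and the transposed operators obey the same bound.
\end{remark}

\subsection{Many Gauss steps}
For a linear problem with constant dissipative Jacobian and given control, $N$ equal Gauss steps form one Runge-Kutta step with $Ns$ stages. It again satisfies \eqref{algst} with $\tilde b=0$, so $G=I$ for every shift. The function $\tau$ is multiplied by $N$, while $\delta$ is unchanged.
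\par
For $s=2$ and $\gamma=\sqrt{12}$, one step has
\[ \tau(\omega)=\frac{1+y}{2(1+y+y^2)},\quad y=\frac{\omega^2}{12},\qquad\nu_\gamma=2\gamma\tau(\gamma)=\frac4{\sqrt3}.\]
Consider $n=\lfloor\kappa N\rfloor$ solves. If $\kappa>4/\sqrt3$, Theorem~\ref{Trec} gives $E_n(\pi/2)\le Ce^{-cN}$. If $\kappa<4/\sqrt3$, Lemma~\ref{Ldens} gives $E_n(\pi/2)\ge c$ for all $N$. So on long grids, the fourth-order Gauss method has the sharp threshold of $4/\sqrt3\doteq2.31$ real solves per step. In this form, however, the linear combinations take $O(N^2)$ vector operations.

\section{Conclusion}\label{sec:con}
We have determined the worst-case number of real shifted solves for the linear stage systems of Gauss and Radau methods. The count is asymptotically exact for dissipative Jacobians and exact up to constants for sectorial ones. In both cases it is the sum of a term proportional to the stage number and a term for the accuracy. Stationary triangular sweeps pay the product $s\ln(1/\eps)$ instead. A bidiagonal recursion with one real matrix attains the optimal count. With suitable starting values and shifts, it also reaches the optimal asymptotic rate for all Peer boundary steps with nonderogatory coefficient matrix.
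\par
The results concern one Jacobian for all stages, so for nonlinear problems they apply to each simplified Newton step. The lower bounds are worst-case statements over classes containing unbounded operators, and a particular matrix may allow fewer solves. The solves of the recursion are sequential, and it stores the right-hand side in addition to the stages. We have not tested its performance in floating-point computations.

\begin{thebibliography}{99}
\bibitem{AH} A.H.~Al-Mohy and N.J.~Higham. Computing the action of the matrix exponential, with an application to exponential integrators. {\em SIAM J. Sci. Comput.}, 33:488--511, 2011.
\bibitem{Andersson} J.-E.~Andersson. Approximation of $e^{-x}$ by rational functions with concentrated negative poles. {\em J. Approx. Theory}, 32:85--95, 1981.
\bibitem{BR} B.~Beckermann and L.~Reichel. Error estimates and evaluation of matrix functions via the Faber transform. {\em SIAM J. Numer. Anal.}, 47:3849--3883, 2009.
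\bibitem{BIM} L.~Brugnano, F.~Iavernaro, and C.~Magherini. Efficient implementation of Radau collocation methods. {\em Appl. Numer. Math.}, 87:100--113, 2015.
\bibitem{Butcher} J.C.~Butcher. On the implementation of implicit Runge-Kutta methods. {\em BIT}, 16:237--240, 1976.
\bibitem{CB} G.J.~Cooper and J.C.~Butcher. An iteration scheme for implicit Runge-Kutta methods. {\em IMA J. Numer. Anal.}, 3:127--140, 1983.
\bibitem{CD} M.~Crouzeix and B.~Delyon. Some estimates for analytic functions of strip or sectorial operators. {\em Arch. Math.}, 81:559--566, 2003.
\bibitem{DM} F.~Durastante and M.~Mazza. Stage-parallel implicit Runge-Kutta methods via low-rank matrix equation corrections. Preprint, 2025.
\bibitem{EH} J.~van den Eshof and M.~Hochbruck. Preconditioning Lanczos approximations to the matrix exponential. {\em SIAM J. Sci. Comput.}, 27:1438--1457, 2006.
\bibitem{Gautschi} W.~Gautschi. Computational aspects of three-term recurrence relations. {\em SIAM Review}, 9:24--82, 1967.
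\bibitem{HW} E.~Hairer and G.~Wanner. {\em Solving Ordinary Differential Equations II}. Second edition, Springer, Berlin, 1996.
\bibitem{HS} P.J.~van der Houwen and J.J.B.~de Swart. Triangularly implicit iteration methods for ODE-IVP solvers. {\em SIAM J. Sci. Comput.}, 18:41--55, 1997.
\bibitem{KP} T.~K\"ovari and Ch.~Pommerenke. On Faber polynomials and Faber expansions. {\em Math. Z.}, 99:193--206, 1967.
\bibitem{Landau} H.J.~Landau. Necessary density conditions for sampling and interpolation of certain entire functions. {\em Acta Math.}, 117:37--52, 1967.
\bibitem{LSa} J.~Lang and B.A.~Schmitt. Variable-stepsize implicit Peer triplets in ODE constrained optimal control. {\em J. Comput. Appl. Math.}, 460:116417, 2025.
\bibitem{LSb} J.~Lang and B.A.~Schmitt. Implicit third-order Peer triplets with variable stepsizes for gradient-based solutions in large-scale ODE-constrained optimal control. arXiv:2509.11684, 2025.
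\bibitem{LSc} J.~Lang and B.A.~Schmitt. Stiff norm estimates for variable-stepsize Peer two-step methods. arXiv:2608.26913, 2026.
\bibitem{MNS} K.-A.~Mardal, T.K.~Nilssen, and G.A.~Staff. Order-optimal preconditioners for implicit Runge-Kutta schemes applied to parabolic PDEs. {\em SIAM J. Sci. Comput.}, 29:361--375, 2007.
\bibitem{Olver} F.W.J.~Olver. The asymptotic expansion of Bessel functions of large order. {\em Philos. Trans. Roy. Soc. London A}, 247:328--368, 1954.
\bibitem{DLMF} F.W.J.~Olver et al., editors. {\em NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.
\bibitem{Penzl} T.~Penzl. A cyclic low-rank Smith method for large sparse Lyapunov equations. {\em SIAM J. Sci. Comput.}, 21:1401--1418, 2000.
\bibitem{SV} E.B.~Saff and R.S.~Varga. Zero-free parabolic regions for sequences of polynomials. {\em SIAM J. Math. Anal.}, 7:344--357, 1976.
\bibitem{Smears} I.~Smears. Robust and efficient preconditioners for the discontinuous Galerkin time-stepping method. {\em IMA J. Numer. Anal.}, 37:1961--1985, 2017.
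\bibitem{SKPD} B.S.~Southworth, O.~Krzysik, W.~Pazner, and H.~De Sterck. Fast solution of fully implicit Runge-Kutta and discontinuous Galerkin in time for numerical PDEs, Part I: the linear setting. {\em SIAM J. Sci. Comput.}, 44:A416--A443, 2022.
\bibitem{Weiser} M.~Weiser. Faster SDC convergence on non-equidistant grids by DIRK sweeps. {\em BIT}, 55:1219--1241, 2015.
\end{thebibliography}

\end{document}
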